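\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title[Learning to stabilize from expert demonstrations]{Learning to stabilize unknown nonlinear systems from expert demonstrations: when one is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many expert demonstrations are needed to learn a stabilizing controller. Sultangazin, Pannocchi, Fraile, and Tabuada built a time-varying one for a known feedback linearizable system with $n$ states from $n+1$ long demonstrations that remain affinely independent. In their setting, we show that any long convergent demonstrations spanning the linearized state space, even a single one, yield a static stabilizing controller. We then remove feedback linearizability and all knowledge of the model. For any smooth system with a smooth, exponentially stabilizing expert, we construct a static controller that reproduces the demonstrations. Once they are long enough, it is exponentially stabilizing on a neighbourhood of them, unless their tails lie on a smooth hypersurface through the origin. In that exceptional case, no locally Lipschitz static controller stabilizes all systems consistent with the data. If the expert's closed-loop eigenvalues are simple and non-resonant, one demonstration from almost any initial state in its domain of attraction suffices. For real analytic systems and experts, the demonstrations may be arbitrarily short.
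\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Learning from demonstrations is most attractive when a controller is hard to design but an expert can be observed. Stability guarantees, however, usually depend on a model or a special structure, and these already make the design easier. It is natural to ask what can be guaranteed from the demonstrations alone.

There are reasons to expect very little. A few demonstrations are a few curves in an $n$-dimensional space. Their inputs are a function of their states, so they do not show how the system responds to any other input. As they converge, they typically align with the slowest mode, so they cover the vicinity of the equilibrium poorly. Nevertheless, the faster modes leave their own exponentials in a convergent trajectory. We show that a sufficiently smooth fit to the data must account for these exponentials, and that this generically forces it to have nearly the expert's gain in every direction.

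\subsection{Related work}

The closest work is that of Sultangazin, Pannocchi, Fraile, and Tabuada \cite{SPFT22,SPFT24}. Their main theorem concerns a known feedback linearizable system and a smooth asymptotically stabilizing expert. It takes $n+1$ demonstrations, one of them trivial, that are affinely independent at every instant in the linearizing coordinates. If they are long enough, their affine combinations define a time-periodic controller under which the origin is uniformly asymptotically stable. The method extends to certain systems that embed into one containing a chain of integrators \cite{SPFT22}, and to unknown single-input single-output feedback linearizable systems \cite{SFT21}.

\emph{Other methods with guarantees} use other side information. Those in \cite{RS18,FR20} use a model and request new demonstrations at counterexamples. Taylor series imitation learning \cite{TaSIL} uses derivatives of the expert's policy. The finite-horizon probabilistic certificates of \cite{KM26} use a supplied coverage bound. Data-driven nonlinear designs use a dictionary of functions \cite{DRT22,HLW26} or bounds on a Taylor remainder \cite{GDT22}. For linear systems, the data that permit stabilization were characterized in \cite{vW20}, from which we take the word \emph{informative} and the requirement of stabilizing every system consistent with the data.

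Several of our tools come from elsewhere. Identifiability from one trajectory has been tied to the trajectory not being confined to a subspace \cite{SRS14} or to the zero set of an analytic function \cite{SBBK23}. We rely on the normal form theorem of Sternberg and Chen \cite{Sternberg57,Chen63}. The ratio of decay rates that sets our smoothness threshold is familiar from uniqueness theorems for invariant manifolds and Koopman eigenfunctions \cite{CFL03,KR21}. The Lyapunov identity in Section~\ref{sec:lin} is a relative of the stability property of autocorrelation-based linear prediction \cite{Makhoul75} and of the data-based formulas in \cite{DT20}.

\subsection{Contributions}

Theorem~\ref{th:lin} strengthens the main theorem of \cite{SPFT22} in its own setting. The demonstrations only have to span the state space over time, one may be enough, and the controller is static.

Our main results concern an arbitrary unknown smooth system with a smooth, exponentially stabilizing expert.
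\begin{itemize}
\item If the tails of the demonstrations lie on no smooth hypersurface through the origin, a minimum-norm interpolant of sufficiently long demonstrations is exponentially stabilizing on a neighbourhood of them (Theorem~\ref{th:main}). Approximate fits with enough bounded derivatives also work (Proposition~\ref{prop:approx}).
\item For locally Lipschitz static controllers this condition is necessary (Theorem~\ref{th:converse}).
\item For almost all initial states, the number of demonstrations needed is at most a count of resonances among the closed-loop eigenvalues. The bound is attained, and it equals one for simple non-resonant eigenvalues (Theorem~\ref{th:count}).
\item If the system and the expert are real analytic, finitely many samples of arbitrarily short demonstrations suffice under the same condition. With rationally independent eigenvalues, one generic demonstration gives stabilization on compact subsets of the expert's domain of attraction, given a ball containing the relevant trajectories (Theorem~\ref{th:analytic}).
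\end{itemize}
Exponential stability is more than \cite{SPFT22} asks of the expert. Proposition~\ref{prop:flat} shows that it cannot be weakened to asymptotic stability when the model is unknown. As in \cite{SPFT22}, the required length depends on the expert and on the demonstrations.

\section{Problem Statement and Preliminaries}

\subsection{Notations and basic definitions}

Smooth means $C^\infty$. We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\|h\|_{C^s}=\max_{j\le s}\sup_x\|D^jh(x)\|$. The Sobolev space $H^{s+n}(\R^n)$ embeds continuously into the space of $C^s$ functions with this norm. For $\alpha\in\mathbb N_0^n$ and $\lambda\in\CC^n$, we set $|\alpha|=\sum_j\alpha_j$ and $\alpha\cdot\lambda=\sum_j\alpha_j\lambda_j$. ``Almost every'' refers to Lebesgue measure. The constant $C$ may change from line to line, but never depends on the length $T$ of the demonstrations.

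\subsection{Problem Statement}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $f$ is smooth and $f(0,0)=0$. The expert is an unknown smooth map $k:\R^n\to\R^m$ with $k(0)=0$ such that the origin is asymptotically stable for $F(x)=f(x,k(x))$. Its domain of attraction is denoted by $\Omega$.

The demonstrations are $M\ge1$ solutions $x^i$ of $\dot x=F(x)$ with $x^i(0)\in\Omega\setminus\{0\}$, together with the inputs $u^i=k(x^i)$. We do not count the trivial solution, so the setting of \cite{SPFT22} corresponds to $M=n$. The set
\[
\Gamma=\{0\}\cup\{x^i(t): 1\le i\le M,\ t\ge0\}
\]
is compact. The learner sees $(x^i,u^i)$ only on $[0,T]$, and must return a stabilizing controller for \eqref{eq:sys}.

The expert is \emph{exponentially stabilizing} if $A=DF(0)$ is Hurwitz. In that case we list the eigenvalues of $A$ with multiplicity as $\lambda=(\lambda_1,\dots,\lambda_n)$ and put
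\[
a=\min_j|\operatorname{Re}\lambda_j|,\qquad b=\max_j|\operatorname{Re}\lambda_j|,\qquad \rho=b/a .
\]
The following standard perturbation argument identifies what has to be learned about such an expert.

\begin{lemma}\label{lem:robust}
Let $k$ be exponentially stabilizing, $0<a'<a$, and $L>0$. Let $\Lambda\subset\Omega$ be a compact set that contains the origin and is forward invariant under $F$, and let $O$ be a neighbourhood of $\Lambda$. There are $\varepsilon,C>0$ and a neighbourhood $W$ of $\Lambda$ with the following property. If $\kappa:O\to\R^m$ satisfies
\[
\kappa(0)=0,\quad \|\kappa\|_{C^2}\le L,\quad \|D\kappa(0)-Dk(0)\|\le\varepsilon,\quad \sup_\Lambda\|\kappa-k\|\le\varepsilon,
\]
then the solutions of $\dot x=f(x,\kappa(x))$ satisfy
\begin{equation}\label{eq:decay}
\|x(t)\|\le Ce^{-a't}\|x(0)\|\qquad\text{for all } x(0)\in W,\ t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
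Choose $P\succ0$ with $A^\top P+PA\prec-2a'P$ and let $V(x)=x^\top Px$. Near the origin, $f(x,\kappa(x))$ differs from $Ax$ by at most $C(\varepsilon\|x\|+\|x\|^2)$, uniformly in $\kappa$. Hence there is $c>0$ such that $\dot V\le-2a'V$ on $\{V\le c\}$ for all small $\varepsilon$.

By compactness, there is $T_1$ such that every expert trajectory $\xi$ starting in $\Lambda$ has $V(\xi(T_1))\le c/4$. The closed-loop vector fields have a common Lipschitz constant near $\Lambda$, and they differ from $F$ by at most $C\varepsilon$ on $\Lambda$. If $\|x(0)-\xi(0)\|<\delta$ and $\delta,\varepsilon$ are small, Gronwall's inequality gives $\|x(t)-\xi(t)\|\le C(\delta+\varepsilon)$ on $[0,T_1]$, and so $V(x(T_1))\le c$.

Let $W$ be the $\delta$-neighbourhood of $\Lambda$. If $V(x(0))\le c$, then \eqref{eq:decay} is immediate. Otherwise $\|x(0)\|$ is bounded below and the solution is uniformly bounded on $[0,T_1]$, so \eqref{eq:decay} holds with a larger $C$.
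\end{proof}

\section{Learning a stabilizing controller for feedback linearizable systems}\label{sec:lin}

In this section only, the model is known and the expert need not be exponentially stabilizing.

\subsection{Constructing the learned controller}

Suppose that \eqref{eq:sys} is feedback linearizable on an open set $U\supset\Gamma$. That is, a diffeomorphism $z=\Phi(x)$ and a smooth change of input $v=g_0(x)+g_1(x)u$, with $\Phi(0)=0$, $g_0(0)=0$ and $g_1$ invertible, transform it into $\dot z=A_0z+B_0v$. Let $(z^i,v^i)$ be the transformed demonstrations. We fit a linear gain to them by least squares with the increasing weight $1-e^{-t}$:
\[
P_T=\sum_{i=1}^M\int_0^T(1-e^{-t})\,z^i(z^i)^\top dt,\qquad
K_T=\Big(\sum_{i=1}^M\int_0^T(1-e^{-t})\,v^i(z^i)^\top dt\Big)P_T^{-1}.
\]
The following matrix serves as a test of whether $T$ is large enough:
\[
Q_T=\sum_{i=1}^M\Big(\int_0^Te^{-t}z^i(z^i)^\top dt-(1-e^{-T})\,z^i(T)z^i(T)^\top\Big).
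\]

\subsection{Stability of the learned controller}

\begin{theorem}\label{th:lin}
Let \eqref{eq:sys} be feedback linearizable on $U\supset\Gamma$, and assume that the vectors $z^i(t)$, $1\le i\le M$, $t\ge0$, span $\R^n$. Then there is $\tilde T$ such that $Q_T\succ0$ for all $T\ge\tilde T$. Whenever $Q_T\succ0$, the gain $K_T$ is well defined and the static controller
\[
u=g_1(x)^{-1}\big(K_T\Phi(x)-g_0(x)\big)
\]
makes the origin exponentially stable. If $\Phi(U)=\R^n$, the origin attracts all of $U$.
\end{theorem}

\begin{proof}
Since $z^i(T)\to0$, the matrix $Q_T$ tends to $\sum_i\int_0^\infty e^{-t}z^i(z^i)^\top dt$. This limit is positive definite by the spanning assumption.

Let $Q_T\succ0$. If $c^\top P_Tc=0$, then every $c^\top z^i$ vanishes on $[0,T]$, so $c^\top Q_Tc=0$ and $c=0$. Thus $P_T\succ0$. By the definition of $K_T$,
\[
(A_0+B_0K_T)P_T=\sum_{i=1}^M\int_0^T(1-e^{-t})\,\dot z^i(z^i)^\top dt .
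\]
Adding the transpose and integrating by parts gives
\[
(A_0+B_0K_T)P_T+P_T(A_0+B_0K_T)^\top=-Q_T .
\]
Hence $A_0+B_0K_T$ is Hurwitz, and the claims follow by applying $\Phi^{-1}$.
\end{proof}

\begin{remark}
Affine independence of $n+1$ demonstrations at a single instant implies the spanning assumption, so the theorem covers the main theorem of \cite{SPFT22}. The controller in \cite{SPFT22} also reproduces the demonstrations. To have this property here, let $h$ be the function of least $H^{1+n}$ norm with $h(0)=0$ and $h(z^i)=v^i-K_Tz^i$ on $[0,T]$. Such functions exist because the expert is smooth. Apply $v=K_Tz+h(z)$ until time $T$ and $v=K_Tz$ afterwards. Since $h$ is globally Lipschitz and acts for a bounded time, the closed loop in $z$ remains uniformly globally exponentially stable.
\end{remark}

\section{Learning a stabilizing controller for unknown nonlinear systems}\label{sec:main}

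From now on $f$ is unknown. The expert is exponentially stabilizing, except in Proposition~\ref{prop:flat}.

\subsection{Expert demonstrations}

The spanning assumption says that the demonstrations lie in no hyperplane through the origin. Its nonlinear counterpart is the following.

\begin{definition}
The demonstrations are \emph{informative} if every smooth $h:\R^n\to\R$ that vanishes on $\Gamma$ satisfies $Dh(0)=0$.
\end{definition}

Equivalently, no smooth hypersurface through the origin contains the part of $\Gamma$ near the origin.

\subsection{Constructing the learned controller}

We interpolate the data in a Sobolev space whose order is selected from the data. Let $\mathcal P_r$ be the space of real polynomials on $\R^n$ of degree at most $r$ with no constant term. Define
\begin{gather*}
[q]_{r,T}^2=\sum_{i=1}^M\int_0^T\frac{q(x^i(t))^2}{\|x^i(t)\|^{2r+2}}\,dt,\\
\omega_r(T)=\sup\big\{\|Dq(0)\|: q\in\mathcal P_r,\ [q]_{r,T}\le1\big\}\in(0,\infty].
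\end{gather*}
Computing $\omega_r(T)$ is a finite-dimensional problem. For instance, if the Gram matrix of the monomials is invertible, then $\omega_r(T)^2$ is the largest eigenvalue of the block of its inverse indexed by the linear monomials.

The controller is obtained in two steps.
\begin{enumerate}
\item Let $r(T)$ be the least $r\in\{1,\dots,\lceil T\rceil\}$ with $\omega_r(T)\le1/T$. If there is none, let $r(T)=1$.
\item Let $\widehat k_T$ be the element of least norm in $H^{r(T)+1+n}(\R^n;\R^m)$ satisfying
\begin{equation}\label{eq:interp}
\widehat k_T(0)=0,\qquad \widehat k_T(x^i(t))=u^i(t)\quad\text{for }1\le i\le M,\ 0\le t\le T .
\end{equation}
\end{enumerate}
For the analysis, fix a smooth compactly supported map $\bar k$ equal to $k$ near $\Gamma$. The constraints \eqref{eq:interp} define a closed affine subspace that contains $\bar k$, so $\widehat k_T$ exists and is unique. It is at least $C^2$, it reproduces the recorded demonstrations, and it depends on nothing but the data.

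\subsection{Separating the modes of a demonstration}\label{sec:modes}

Let $S$ be the semisimple part of $A$. We use the smooth Poincar\'e--Dulac theorem of Sternberg and Chen \cite{Sternberg57,Chen63}: \emph{if $F$ is smooth, $F(0)=0$, and $DF(0)$ is Hurwitz, there is a smooth local diffeomorphism $y=\Theta(x)$, with $\Theta(0)=0$ and $D\Theta(0)=I$, that transforms $F$ into a polynomial vector field commuting with the linear vector field $Sy$.} Let $\mathcal L$ be the Lie derivative along this normal form.

Choose a basis $\zeta_1,\dots,\zeta_n$ of complex linear forms with $\zeta_j(Sy)=\lambda_j\zeta_j(y)$, and set
\[
E_\mu=\operatorname{span}_{\CC}\{\zeta^\alpha:\alpha\cdot\lambda=\mu\}.
\]
This space is finite-dimensional because $-\operatorname{Re}(\alpha\cdot\lambda)\ge a|\alpha|$. Each complex polynomial $p$ is uniquely a finite sum of components $p_\mu\in E_\mu$. Since $\zeta_j\in E_{\lambda_j}$,
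\begin{equation}\label{eq:linpart}
Dp(0)=\sum_{\mu\in\operatorname{spec}A}Dp_\mu(0).
\end{equation}

The spaces $E_\mu$ are the eigenspaces of the Lie derivative along $Sy$, so $\mathcal L$ preserves them. On $E_\mu$, the operator $\mathcal L-\mu$ is the Lie derivative along $(A-S)y$, which is nilpotent in each degree, plus terms that raise the degree. It is therefore nilpotent.

Choose $t_0$ such that all demonstrations stay in the domain of $\Theta$ for $t\ge t_0$. For these $t$, let $y^i(t)=\Theta(x^i(t))$ and
\[
(Rp)(t)=\big(p(y^1(t)),\dots,p(y^M(t))\big).
\]
By nilpotency, $Rp_\mu$ is $e^{\mu t}$ times a polynomial in $t$, and we use this formula to extend it to all $t\in\R$. Recall also that for each $\varepsilon>0$,
\begin{equation}\label{eq:tail}
\|x^i(t)\|+\|y^i(t)\|\le Ce^{-(a-\varepsilon)t},\qquad t\ge t_0 .
\end{equation}

\begin{lemma}\label{lem:sep}
For every $r\ge1$ and $\varepsilon>0$ there is $C$ such that all polynomials $p$ of degree at most $r$ satisfy
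\[
\|Rp_\mu\|_{L^2(0,1)}\le Ce^{(\varepsilon-\operatorname{Re}\mu)\tau}\,\|Rp\|_{L^2(\tau,\tau+1)}\qquad\text{for all }\mu\text{ and all }\tau\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E_\mu$ consist of the products of $e^{\mu t}$ with $\CC^M$-valued polynomials of degree at most $d$. For a suitable $d$, all the functions $Rp$ lie in one finite direct sum $\mathcal E=\bigoplus_\mu\mathcal E_\mu$. On this finite-dimensional space $\|\cdot\|_{L^2(0,1)}$ is a norm, so the projections onto the summands are bounded. They also commute with time shifts. Hence
\[
\|(Rp_\mu)(\cdot+\tau)\|_{L^2(0,1)}\le C\|Rp\|_{L^2(\tau,\tau+1)}.
\]
The shift by $-\tau$ has norm at most $C(1+\tau)^de^{-\tau\operatorname{Re}\mu}$ on $\mathcal E_\mu$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:crit}
The following statements hold.
\begin{enumerate}
\item[(a)] Let a smooth $h$ vanish on $\Gamma$, and let $p$ be the Taylor polynomial of order $r$ of $h\circ\Theta^{-1}$ at the origin. Then $Rp_\mu=0$ whenever $-\operatorname{Re}\mu<(r+1)a$.
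\item[(b)] The demonstrations are informative if and only if, for every eigenvalue $\mu$ of $A$, each $p\in E_\mu$ with $Rp=0$ has $Dp(0)=0$.
\item[(c)] If they are informative, then for every $r\ge1$ and $\varepsilon>0$ there is $C$ such that all polynomials $p$ of degree at most $r$ satisfy
\begin{equation}\label{eq:key}
\|Dp(0)\|\le Ce^{(b+\varepsilon)\tau}\,\|Rp\|_{L^2(\tau,\tau+1)}\qquad\text{for all }\tau\ge0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Taylor's theorem and \eqref{eq:tail}, $\|(Rp)(t)\|\le Ce^{-(r+1)(a-\varepsilon)t}$ for $t\ge t_0$. Take $\varepsilon$ small and let $\tau\to\infty$ in Lemma~\ref{lem:sep}.

(b) Assume the condition on the spaces $E_\mu$, and let a smooth $h$ vanish on $\Gamma$. Part (a) with $r+1>\rho$ gives $Rp_\mu=0$, and hence $Dp_\mu(0)=0$, for every eigenvalue $\mu$. By \eqref{eq:linpart}, $Dh(0)=Dp(0)=0$.

Conversely, let $p\in E_\mu$ satisfy $Rp=0$ and $Dp(0)\ne0$. The real or the imaginary part of $p\circ\Theta$ has a nonzero differential at the origin. Multiply it by a smooth cutoff that equals one near the origin and whose support lies in the domain of $\Theta$ and misses $\bigcup_ix^i([0,t_0])$. The product vanishes on $\Gamma$, so the demonstrations are not informative.

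(c) By (b), the linear map $p\mapsto Dp(0)$ on $E_\mu$ factors through $R$ for each eigenvalue $\mu$. Thus $\|Dp_\mu(0)\|\le C\|Rp_\mu\|_{L^2(0,1)}$. Now apply Lemma~\ref{lem:sep} and \eqref{eq:linpart}.
\end{proof}

\begin{lemma}\label{lem:omega}
If the demonstrations are informative and $r+1>\rho$, then $\omega_r(T)\to0$ exponentially as $T\to\infty$.
\end{lemma}

\begin{proof}
The subspaces $\{q\in\mathcal P_r:[q]_{r,T}=0\}$ decrease with $T$, so they equal a fixed subspace $\mathcal N$ for all $T\ge T_0$, for some $T_0\ge t_0+1$. Elements of $\mathcal N$ vanish on $\Gamma$ and therefore have zero differential at the origin. For $T\ge T_0$, the supremum defining $\omega_r(T)$ may thus be taken over a fixed complement of $\mathcal N$.

Let $q$ belong to this complement and satisfy $[q]_{r,T}\le1$. On the complement $[\cdot]_{r,T_0}$ is a norm, and $[q]_{r,T_0}\le1$. Hence the coefficients of $q$ are bounded independently of $q$ and $T$. The Taylor polynomial $p$ of order $r$ of $q\circ\Theta^{-1}$ then satisfies
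\[
|p(y^i(t))-q(x^i(t))|\le C\|y^i(t)\|^{r+1},\qquad t\ge t_0 .
\]
Moreover, $[q]_{r,T}\le1$ and \eqref{eq:tail} give
\[
\sum_{i=1}^M\int_{T-1}^Tq(x^i(t))^2\,dt\le Ce^{-2(r+1)(a-\varepsilon)T}.
\]
Together these yield $\|Rp\|_{L^2(T-1,T)}\le Ce^{-(r+1)(a-\varepsilon)T}$. By \eqref{eq:key},
\[
\|Dq(0)\|=\|Dp(0)\|\le Ce^{(b+\varepsilon-(r+1)(a-\varepsilon))T},
\]
and the exponent is negative for small $\varepsilon$.
\end{proof}

\subsection{Stability of the learned controller}

We can now prove the main result.

\begin{theorem}\label{th:main}
Consider any smooth system \eqref{eq:sys}, a smooth exponentially stabilizing expert, and $M\ge1$ informative demonstrations. Then $D\widehat k_T(0)\to Dk(0)$ as $T\to\infty$. Moreover, for every $a'\in(0,a)$ there are $\tilde T,C>0$ and a neighbourhood $W$ of $\Gamma$ such that, for all $T\ge\tilde T$, the system in closed loop with $u=\widehat k_T(x)$ satisfies
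\[
\|x(t)\|\le Ce^{-a't}\|x(0)\|\qquad\text{for all }x(0)\in W,\ t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $r_0=\lfloor\rho\rfloor\ge1$. By Lemma~\ref{lem:omega}, $\omega_{r_0}(T)\le1/T$ for large $T$. For large $T$, the selected order $r=r(T)$ therefore satisfies $r\le r_0$ and $\omega_r(T)\le1/T$.

Since $\bar k$ satisfies \eqref{eq:interp}, the norm of $\widehat k_T$ in $H^{r+1+n}$ is at most that of $\bar k$. Only finitely many orders occur, so the Sobolev embedding gives
\begin{equation}\label{eq:bounded}
\|\widehat k_T-\bar k\|_{C^{r+1}}\le C .
\end{equation}

Let $h$ be a component of $\widehat k_T-\bar k$, and let $q\in\mathcal P_r$ be its Taylor polynomial at the origin. Since $h$ vanishes at the recorded states, \eqref{eq:bounded} gives $|q(x^i(t))|\le C\|x^i(t)\|^{r+1}$ for $t\le T$. Thus $[q]_{r,T}\le C\sqrt T$, and
\[
\|Dh(0)\|=\|Dq(0)\|\le\omega_r(T)\,[q]_{r,T}\le C/\sqrt T .
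\]
This proves the first claim.

By \eqref{eq:bounded}, the maps $\widehat k_T$ are bounded in $C^2$ for large $T$. They agree with $k$ at the origin and at the recorded states, so
\[
\sup_\Gamma\|\widehat k_T-k\|\le C\max_i\sup_{t\ge T}\|x^i(t)\|\to0 .
\]
Lemma~\ref{lem:robust} with $\Lambda=\Gamma$ completes the proof.
\end{proof}

If an upper bound on $\rho$ is available, neither exact interpolation nor our choice of interpolant is essential.

\begin{proposition}\label{prop:approx}
Under the assumptions of Theorem~\ref{th:main}, fix an integer $s>\rho$, a number $\theta\in(0,1-\rho/s)$, and $L>0$. There is $C$ such that every $\kappa:\R^n\to\R^m$ with
\[
\kappa(0)=0,\qquad\|\kappa\|_{C^s}\le L,\qquad\max_i\sup_{0\le t\le T}\|\kappa(x^i(t))-u^i(t)\|\le\eta
\]
satisfies
\begin{equation}\label{eq:holder}
\|D\kappa(0)-Dk(0)\|\le C\big(\eta+e^{-saT}\big)^\theta .
\end{equation}
For each $a'\in(0,a)$, if $\eta$ is small enough and $T$ is large enough, all such $\kappa$ satisfy \eqref{eq:decay} on a common neighbourhood of $\Gamma$.
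\end{proposition}

\begin{proof}
Let $\delta=\eta+e^{-saT}$ and $\tau=(sa)^{-1}\log(1/\delta)-1$, so that $\tau+1\le T$. If $\tau<t_0$, then $\delta$ is bounded below and \eqref{eq:holder} is trivial. Otherwise, let $h$ be a component of $\kappa-\bar k$, and let $p$ be the Taylor polynomial of order $s-1$ of $h\circ\Theta^{-1}$. Then $\|(Rp)(t)\|\le C(\eta+e^{-s(a-\varepsilon)t})$ on $[t_0,T]$. By \eqref{eq:key},
\[
\|Dh(0)\|\le Ce^{(b+\varepsilon)\tau}\big(\delta+e^{-s(a-\varepsilon)\tau}\big)\le C\delta^{\,1-\varepsilon/a-(b+\varepsilon)/(sa)} .
\]
Since $\delta<1$, a small $\varepsilon$ gives \eqref{eq:holder}. Finally, $s\ge2$ and
\[
\sup_\Gamma\|\kappa-k\|\le\eta+C\max_i\sup_{t\ge T}\|x^i(t)\|,
\]
so Lemma~\ref{lem:robust} applies.
\end{proof}

\begin{remark}
The error $\eta$ can account for measurement noise and for sampling in time, because $\kappa$ and the demonstrations are Lipschitz. The constant in \eqref{eq:holder} depends on the demonstrations and may be large.
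\end{remark}

\subsection{Optimality of the assumptions}

When the demonstrations are not informative, no method that returns a locally Lipschitz static controller can guarantee stability, even if it observes them forever.

\begin{theorem}\label{th:converse}
Suppose that the demonstrations of an exponentially stabilizing expert are not informative. Then there are two smooth control-affine systems $f_\pm$, with smooth exponentially stabilizing experts $k_\pm$, that both generate these demonstrations for all $t\ge0$, and such that no locally Lipschitz static controller makes the origin asymptotically stable for both.
\end{theorem}

\begin{proof}
Take a smooth $h$ vanishing on $\Gamma$ and a vector $w$ with $Dh(0)w=1$, and let $g=Aw$. With $e_1$ the first unit vector of $\R^m$, define
\[
f_\pm(x,u)=F(x)-2h(x)g\pm(u_1-k_1(x))g,\qquad k_\pm=k\pm2he_1 .
\]
Both closed-loop vector fields equal $F$, and $k_\pm=k$ on $\Gamma$. Hence both pairs generate the given demonstrations.

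Suppose that $\kappa$ stabilizes both systems. Its closed-loop vector fields are $G_\pm=F+\psi_\pm g$, where $\psi_\pm=-2h\pm(\kappa_1-k_1)$. An asymptotically stable equilibrium in $\R^n$ is an isolated zero of index $(-1)^n$ \cite[Theorem~52.1]{KZ84}. Near the origin, $F$ is a diffeomorphism whose Jacobian determinant has sign $(-1)^n$. Therefore each map
\[
G_\pm\circ F^{-1}:\ \xi\mapsto\xi+\psi_\pm(F^{-1}(\xi))\,g
\]
has an isolated zero of index $1$ at the origin.

Write $\xi=\sigma g+\xi'$ with $\xi'\perp g$. Scaling $\xi'$ to zero inside the argument of $\psi_\pm$ is a homotopy that leaves the zeros unchanged, since all of them have $\xi'=0$. The index is thus that of the scalar function
\[
\phi_\pm(\sigma)=\sigma+\psi_\pm(F^{-1}(\sigma g)).
\]
Index $1$ forces $\phi_\pm(\sigma)>0$ for small $\sigma>0$. However, $F^{-1}(\sigma g)=\sigma w+O(\sigma^2)$, and so
\[
\phi_+(\sigma)+\phi_-(\sigma)=2\sigma-4h(F^{-1}(\sigma g))=-2\sigma+O(\sigma^2).
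\]
This is a contradiction.
\end{proof}

The assumption on the expert cannot be dropped either.

\begin{proposition}\label{prop:flat}
There are two smooth, globally feedback linearizable scalar systems whose smooth, globally asymptotically stabilizing experts generate the same informative demonstration, although no locally Lipschitz static controller asymptotically stabilizes both.
\end{proposition}

\begin{proof}
Let $F(x)=-xe^{-1/x^2}$, with $F(0)=0$. Let $h=F$ for $x<0$ and $h=0$ for $x\ge0$. Both functions are smooth. Set $f_\pm(x,u)=F(x)-2h(x)\pm u$ and $k_\pm=\pm2h$. Both closed loops equal $F$. The demonstration from $x(0)=1$ has zero input in both cases, and it is informative because $\Gamma=[0,1]$. A common stabilizer would make both $f_+$ and $f_-$ positive for small $x<0$. But there $f_++f_-=-2F(x)<0$ for every input.
\end{proof}

\begin{remark}
The role of $\rho$ in Proposition~\ref{prop:approx} is sharp. Consider $\dot x_1=-x_1$, $\dot x_2=u$ with the expert $k=-\rho x_2$, where $\rho>1$ is not an integer. The demonstration from $(1,1)$ is informative by Lemma~\ref{lem:crit}(b), and it lies on the curve $x_2=|x_1|^\rho$. The controller $k+(\rho+1)(x_2-|x_1|^\rho)$ reproduces it forever and is $C^s$ for every integer $s<\rho$, yet it makes the origin unstable.

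For $s>\rho$, take a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. The functions
\[
h_\ell(x)=\ell^{s-\rho}\big(x_2-\chi(x_1/\ell)|x_1|^\rho\big),\qquad0<\ell<1,
\]
are bounded in $C^s$ on bounded sets. Along the demonstration, $h_\ell$ vanishes until time $\log(1/\ell)$ and never exceeds $\ell^s$ in absolute value. Since $\|Dh_\ell(0)\|=(\ell^s)^{1-\rho/s}$, neither term in \eqref{eq:holder} admits an exponent above $1-\rho/s$.
\end{remark}

\section{Learning from the fewest expert demonstrations}

We now determine how many demonstrations are typically informative. Define
\[
\nu=\max_{1\le j\le n}\#\{\alpha\in\mathbb N_0^n:\alpha\cdot\lambda=\lambda_j\}=\max_j\dim E_{\lambda_j}.
\]
We have $\nu=1$ exactly when the eigenvalues are simple and non-resonant, the latter meaning that $\lambda_j\ne\alpha\cdot\lambda$ for all $j$ and all $|\alpha|\ge2$.

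\begin{theorem}\label{th:count}
For every smooth system and smooth exponentially stabilizing expert, there is an integer $M^*$ with $1\le M^*\le\nu$ and the following property. For each $M\ge1$ and almost every choice of initial states in $\Omega^M$, the demonstrations are informative if and only if $M\ge M^*$. If $F$ is smoothly conjugate near the origin to a linear vector field that is diagonalizable over $\CC$, then $M^*=\nu$.
\end{theorem}

\begin{proof}
First let the initial states lie in a forward invariant open neighbourhood of the origin inside the domain of $\Theta$, and write $y^i=\Theta(x^i(0))$. For an eigenvalue $\mu$ and $p\in E_\mu$, the condition $Rp=0$ is the linear system
\begin{equation}\label{eq:system}
(\mathcal L^lp)(y^i)=0,\qquad0\le l<\dim E_\mu,\quad1\le i\le M .
\end{equation}
Let $E'_\mu=\{p\in E_\mu:Dp(0)=0\}$, a proper subspace of $E_\mu$. By Lemma~\ref{lem:crit}(b), the demonstrations are informative exactly when, for each eigenvalue $\mu$, the solution spaces of \eqref{eq:system} in $E_\mu$ and in $E'_\mu$ have equal dimension.

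The coefficients of \eqref{eq:system} are polynomials in $(y^1,\dots,y^M)$, so these dimensions are constant outside a proper algebraic set. Hence either almost all tuples are informative or almost none are. This extends to $\Omega^M$: every tuple enters the chosen neighbourhood by some integer time, the flow maps are local diffeomorphisms, and informativity depends only on the tails. Adding a demonstration preserves informativity, so the alternative is monotone in $M$.

On a $d$-dimensional space of polynomials, evaluation at $M$ real points has rank $\min(M,d)$ for almost every choice of points. Indeed, this rank is reached by choosing the points one at a time, and the corresponding minor is then a nonzero polynomial. If $M\ge\nu$, the equations with $l=0$ therefore force $p=0$ for almost every tuple. This proves that $M^*$ exists and is at most $\nu$.

In the diagonalizable linear case we may take the normal form to be $Sy$. Then $\mathcal L=\mu$ on $E_\mu$, and only the equations with $l=0$ matter. Let $M<\nu$ and choose an eigenvalue $\mu$ with $\dim E_\mu=\nu$. For almost every tuple, the solution space has dimension $\nu-M$ in $E_\mu$, and dimension $\max(\dim E'_\mu-M,0)<\nu-M$ in $E'_\mu$. Thus $M^*=\nu$.
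\end{proof}

Combining Theorems~\ref{th:main} and~\ref{th:count} gives the following.

\begin{corollary}\label{cor:one}
If $A$ is Hurwitz with simple non-resonant eigenvalues, the conclusions of Theorem~\ref{th:main} hold for a single demonstration starting at almost any point of $\Omega$.
\end{corollary}

\begin{remark}\label{rem:generic}
Suppose that the linearization of \eqref{eq:sys} at the origin is controllable, as it is for feedback linearizable systems. Then, for almost every gain $Dk(0)$, the eigenvalues are linearly independent over $\mathbb Q$, which implies $\nu=1$. To see this, fix a nonzero $c\in\mathbb Z^n$. The product of $\sum_jc_j\lambda_{\pi(j)}$ over all permutations $\pi$ is a nonzero polynomial in the coefficients of the characteristic polynomial. By pole placement, it is also a nonzero polynomial in the gain. Its zero set is null, and there are countably many $c$.
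\end{remark}

\section{Learning from short demonstrations for analytic systems}

For real analytic $f$ and $k$, we can remove the requirement on the length and generically enlarge the set of stabilized initial states.

\subsection{Constructing the learned controller}

Let $\mathbb B$ be an open ball centred at the origin and containing $\Gamma$. We assume that the learner knows such a ball. Put $w_j=j!\,(\log(j+e))^j$, and let $\mathcal H$ be the Hilbert space of smooth functions on $\mathbb B$ with
\[
\|h\|_{\mathcal H}^2=\sum_\alpha w_{|\alpha|}^{-2}\,\|\partial^\alpha h\|_{L^2(\mathbb B)}^2<\infty .
\]
It contains every function that is analytic near $\overline{\mathbb B}$, since the derivatives of such a function are bounded by $C^{|\alpha|+1}|\alpha|!$. The Sobolev inequality and the bound $w_{j+n}\le C^{j+1}w_j$ give
\begin{equation}\label{eq:DC}
\sup_{\mathbb B}|\partial^\alpha h|\le C^{|\alpha|+1}w_{|\alpha|}\,\|h\|_{\mathcal H},
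\end{equation}
with $C$ independent of $\alpha$.

Fix any $T>0$ and any sequence of distinct sampling times $t_1,t_2,\ldots\in[0,T]$. Let $\widehat k^N$ be the element of least norm in $\mathcal H^m$ with
\[
\widehat k^N(0)=0,\qquad\widehat k^N(x^i(t_l))=u^i(t_l)\quad\text{for }1\le i\le M,\ 1\le l\le N .
\]
This is kernel interpolation at finitely many points.

\subsection{Stability of the learned controller}

We use the following case of the Denjoy--Carleman theorem \cite[Chapter~19]{Rudin87}: \emph{if a smooth function on a compact interval satisfies $|\phi^{(j)}|\le C^{j+1}w_j$ for all $j$, and its Taylor series at some point is zero, then $\phi=0$.}

\begin{lemma}\label{lem:qa}
Let $h\in\mathcal H$, and let $\gamma$ be an analytic curve in $\mathbb B$ defined on a compact interval. If $h\circ\gamma$ has infinitely many zeros, or has zero Taylor series at some point, then $h\circ\gamma=0$.
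\end{lemma}

\begin{proof}
The $j$-th derivative of $h\circ\gamma$ involves only the derivatives $\partial^\alpha h$ with $|\alpha|\le j$. By \eqref{eq:DC}, these are bounded by $(\log(j+e))^jC^{|\alpha|+1}|\alpha|!$. Take the common factor $(\log(j+e))^j$ out of Fa\`a di Bruno's formula. What remains is the usual majorant for a composition of analytic maps, which is at most $C^{j+1}j!$. Hence $|(h\circ\gamma)^{(j)}|\le C^{j+1}w_j$. By Rolle's theorem, the Taylor series vanishes at any accumulation point of zeros. The Denjoy--Carleman theorem now applies in both cases.
\end{proof}

\begin{theorem}\label{th:analytic}
Let $f$ and $k$ be real analytic, let $k$ be exponentially stabilizing, let $\Gamma\subset\mathbb B$, and let $T>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If the demonstrations are informative, then for all large $N$ the controller $\widehat k^N$ makes the origin exponentially stable, with $\Gamma$ in its domain of attraction.
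\item[(ii)] If $\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb Q$, there is a null set $Z\subset\Omega$ such that a single demonstration with $x^1(0)\notin Z$ gives $\widehat k^N\to k$ in $C^s(\mathbb B)$ for every $s$. In that case, let $\mathcal X\subset\Omega$ be any compact set whose expert trajectories remain in $\mathbb B$. For all large $N$, the controller $\widehat k^N$ makes the origin exponentially stable, with $\mathcal X$ in its domain of attraction.
\end{enumerate}
\end{theorem}

\begin{proof}
Each component of $\widehat k^N$ is the orthogonal projection of the corresponding component of $k$ onto the span of the representers of the point evaluations used. These spans increase with $N$. Hence $\widehat k^N$ converges in $\mathcal H^m$, and by \eqref{eq:DC} in every $C^s(\mathbb B)$, to a map $k^\infty$ that agrees with $k$ at the origin and at all sampled states.

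Let $h$ be a component of $k^\infty-k$. The curves $x^i$ are analytic, and $h\circ x^i$ has infinitely many zeros in $[0,T]$. Applying Lemma~\ref{lem:qa} on $[0,T']$ for every $T'\ge T$ shows that $h$ vanishes on all of $\Gamma$.

(i) Informativity, applied to $h$ times a cutoff equal to one near $\Gamma$, gives $Dh(0)=0$. Thus $D\widehat k^N(0)\to Dk(0)$, and $\widehat k^N\to k$ uniformly on $\Gamma$. Apply Lemma~\ref{lem:robust} with $\Lambda=\Gamma$.

(ii) The numbers $\alpha\cdot\lambda$ are pairwise distinct, so $E_{\alpha\cdot\lambda}$ is spanned by $\zeta^\alpha$. In particular, $\zeta_j(y^1(t))=c_je^{\lambda_jt}$ for some constants $c_j$. Let $Z$ be the set of initial states for which some $c_j$ is zero. It lies in a countable union of preimages of proper subspaces under local diffeomorphisms, so it is null.

Suppose that $x^1(0)\notin Z$, and let $h_\alpha$ be the coefficient of $\zeta^\alpha$ in the Taylor series of $h\circ\Theta^{-1}$. Lemma~\ref{lem:crit}(a), with $r$ large, gives $h_\alpha c^\alpha e^{(\alpha\cdot\lambda)t}=0$. Hence $h_\alpha=0$ for every $\alpha$, and the Taylor series of $h$ at the origin vanishes. Lemma~\ref{lem:qa}, applied to segments from the origin, gives $h=0$ on $\mathbb B$. Thus $k^\infty=k$. Finally, apply Lemma~\ref{lem:robust} to the compact set $\Lambda\subset\mathbb B$ formed by the origin and the expert trajectories from $\mathcal X$.
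\end{proof}

\begin{remark}
Theorem~\ref{th:analytic} uses exact samples and gives no bound on $N$. It rests on unique continuation, and we claim no error estimate like \eqref{eq:holder} for it.
\end{remark}

\section{Examples}

\subsection{Ball and beam}

The system
\[
\dot x_1=x_2,\qquad\dot x_2=\bar b\,(x_1x_4^2-\bar g\sin x_3),\qquad\dot x_3=x_4,\qquad\dot x_4=u,
\]
with $\bar b,\bar g>0$, is not feedback linearizable \cite{HSK92}. It is treated in \cite{SPFT22} using the model, three auxiliary states, and four nontrivial demonstrations. Its linearization is controllable. By Remark~\ref{rem:generic}, Corollary~\ref{cor:one} applies to every smooth exponentially stabilizing expert whose gain at the origin avoids a null set. For such an expert, one sufficiently long demonstration from almost any state in $\Omega$ yields a static stabilizing controller without the model. If the expert is analytic, Theorem~\ref{th:analytic}(ii) applies as well.

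\subsection{A resonant expert}

Consider $\dot x=u$ in $\R^3$ with the expert $k(x)=-(x_1,x_2,dx_3)$, where $d\ge2$ is an integer. If the model is known, two generic demonstrations span $\R^3$ and Theorem~\ref{th:lin} applies. If it is unknown, Theorem~\ref{th:count} gives $M^*=d+2$. Indeed, $d+1$ generic demonstrations lie on a surface $x_3=p(x_1,x_2)$, with $p$ a homogeneous polynomial of degree $d$. Without a model, the number of generic demonstrations needed is therefore one for typical spectra, but is not bounded by any function of $n$ over all spectra.

\end{document}
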